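# Fundamental Limits of Learning Mixed Membership Blockmodels without Pure Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate for estimating the connectivity matrix of the mixed membership stochastic blockmodel, in which memberships follow a Dirichlet law and no node is pure. Consider a network with $n$ nodes, average degree of order $d$, a fixed number of communities and a well-conditioned connectivity matrix. If $a$ is the largest Dirichlet parameter, the rate is $n^{-1/2}d^{-(2-a)/4}$ for $a<2$, $(n\log d)^{-1/2}$ for $a=2$, and $n^{-1/2}$ for $a>2$. The upper and lower bounds agree up to constant factors for every $d$ between a large constant and $n$. The estimator runs in polynomial time and is not given the Dirichlet parameters. Earlier guarantees for this model are of order $d^{-1/2}$, up to logarithms. For dense networks with uniform memberships, we improve $n^{-1/2}$ to the optimal $n^{-3/4}$. The upper bound locates the facets of the membership simplex from the part of its Laplace transform that survives the edge noise. The lower bound simulates the network from independent observations, one per node.

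**Keywords:** Mixed Membership Blockmodel, Minimax Rate, Dirichlet Distribution, Noisy Simplices, Sparse Networks

## 1. Introduction

In social and biological networks, a node often belongs to several communities at once. The standard model for such data is the mixed membership stochastic blockmodel (MMSB) of Airoldi et al. (2008). Its main parameter is the connectivity matrix, which records how strongly each pair of communities interacts. We ask how accurately this matrix can be learned from one observed network, as a function of the number of nodes, the average degree and the overlap between communities.

Without overlap the answer is known. When the average degree $d$ grows faster than $\log n$, the labels can be recovered and the relative error is of order $(nd)^{-1/2}$, as if the labels had been observed (Bickel et al., 2013). With overlap, memberships are continuous and can only be estimated to accuracy $d^{-1/2}$. Existing estimators of the connectivity matrix inherit this error, unless the network has many *pure* nodes, which belong to a single community. Under the Dirichlet law of the original model there are almost surely none. To our knowledge, the optimal rate in that model has remained open.

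The model is as follows. There are $K$ communities and $n$ nodes, and

$$
w_i\overset{\text{i.i.d.}}{\sim}\mathrm{Dir}(\alpha_1,\dots,\alpha_K),\qquad A_{ij}\mid w_{1:n}\sim\mathrm{Bernoulli}\big(\rho\,w_i^\top Bw_j\big),\quad i<j. \tag{1}
$$

The edges are undirected and are independent given the memberships. Only $A$ is observed. The symmetric matrix $B$ is the connectivity matrix, $\rho\in(0,1]$ sets the sparsity, and $d=n\rho$.

**Our Results:** Let $K$ be fixed, let $B$ be well conditioned, and put $a=\max_k\alpha_k$. Once $d$ exceeds a constant, the minimax error for $B$ is of order

$$
\Big(n\sum_{1\le t\le\sqrt d}t^{1-a}\Big)^{-1/2}\asymp
\begin{cases}
n^{-1/2}\,d^{-(2-a)/4}, & a<2,\\
(n\log d)^{-1/2}, & a=2,\\
n^{-1/2}, & a>2.
\end{cases} \tag{2}
$$

The left side is the rate uniformly in $\alpha$, and the right side gives its order for fixed $a$. One polynomial-time estimator attains it without knowing $\alpha$ (Theorem 7). The lower bound holds even if $\alpha$ is known, and it holds locally around every interior $B$ (Theorem 8). Some lower bound on $d$ is necessary (Proposition 10).

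Thus $B$ can be estimated at rate $n^{-1/2}$ even in networks of bounded average degree. For $a<2$, which includes the uniform law and all sparse Dirichlet laws, the error falls further as the degree grows. In that range, not observing the memberships costs a factor of order $d^{a/4}$ relative to $(nd)^{-1/2}$.

### 1.1 Related Work

Theory for the MMSB falls into two groups: (i) moment methods that use the Dirichlet law, and (ii) geometric methods that use pure nodes.

In the first group, the closest work is that of Anandkumar et al. (2014a). Given $\sum_k\alpha_k$, their tensor algorithm estimates $B$ with error $\widetilde O(d^{-1/2})$ for fixed $K$. Hopkins and Steurer (2017) find vectors correlated with the memberships at bounded degree. For ordinary blockmodels, Bickel et al. (2011) obtain $\sqrt n$-consistent estimators from subgraph counts. We use moments only for a preliminary estimate.

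Methods in the second group embed the nodes in a simplex and search for its vertices (Jin et al., 2017; Mao et al., 2021). With one pure node per community, Mao et al. (2021) obtain error $\widetilde O(d^{-1/2})$ for $B$. Jin and Ke (2017) prove lower bounds for the memberships. Minimax estimation of the connectivity matrix is studied by Noskov and Panov (2023), who reduce the error by averaging over many pure nodes, and by Jiang and Fan (2024) in the degree-corrected model. These two papers treat memberships as deterministic and require pure nodes, so their upper and lower bounds do not apply to (1).

We also use ideas from outside network analysis. Saberi et al. (2025) compare simplices under independent Gaussian noise by restricting their transforms to the frequencies that the noise preserves. We use this device in Laplace form and prove the required estimates directly. The change of regime at exponent $2$ is classical in endpoint estimation (Ibragimov and Has'minskii, 1981), and Gupta et al. (2022) use the Fisher information of a smoothed law for location estimation. Our lower bound passes through a topic model. The role of document length in such models is discussed by Nguyen (2015) and Wang (2017).

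Section 2 fixes notation and outlines the method. Section 3 constructs the estimator, Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

## 2. Preliminaries and Summary of Method

Fix $K\ge2$, $\gamma\in(0,1/4]$ and $\delta\in(0,1)$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$ from now on, depend only on $K,\gamma,\delta$. We write $|\cdot|$ for the Euclidean norm of a vector or tensor, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The vector $w_{-k}$ is $w$ with coordinate $k$ removed, and $\alpha_0=\sum_k\alpha_k$.

**Definition 1 (Parameter classes).** Let $\mathcal A=[\gamma,1/\gamma]^K$. Let $\mathcal B$ be the set of symmetric matrices $B\in[0,1]^{K\times K}$ with smallest singular value $\sigma_{\min}(B)\ge\gamma$. We call $B\in\mathcal B$ *interior* if its entries lie in $[\gamma,1-\gamma]$ and $\sigma_{\min}(B)\ge2\gamma$.

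For example, $\frac12I+\frac14\mathbf 1\mathbf 1^\top$ is interior. Matrices in $\mathcal B$ need not be positive definite.

**Definition 2 (Boundary information).** For $a>0$ and $x\ge1$, let $J_a(x)=\sum_{t=1}^{\lfloor\sqrt x\rfloor}t^{1-a}$.

This quantity is nonincreasing in $a$. For $x,x'\ge1$ it satisfies

$$
\tfrac18x^{1-a/2}\le J_a(x)\le x,\qquad J_a(x')\le5(1+x'/x)\,J_a(x). \tag{3}
$$

The first two bounds follow from $x^{-a/2}\le t^{-a}\le1$. For the third, cut the sum into blocks of length $L=\lceil\sqrt{x'}/\lfloor\sqrt x\rfloor\rceil\le1+2\sqrt{x'/x}$. Block number $s$ contributes at most $L^2s^{1-a}$.

We need some standard facts about $w\sim\mathrm{Dir}(\alpha)$ with $\alpha\in\mathcal A$. The coordinate $w_k$ has law $\mathrm{Beta}(\alpha_k,\alpha_0-\alpha_k)$ and is independent of $w_{-k}/(1-w_k)\sim\mathrm{Dir}(\alpha_{-k})$. For some $\lambda=\lambda(K,\gamma)>0$,

$$
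\mathbb E\,ww^\top=\frac{\operatorname{diag}(\alpha)+\alpha\alpha^\top}{\alpha_0(\alpha_0+1)}\succeq\lambda I. \tag{4}
$$

The density of $w_k$ is of order $u^{\alpha_k-1}$ on $(0,1/2]$. Hence, for $x\ge1$,

$$
c\,x^{-\alpha_k}\le\mathbb E\big[(1-w_k)^2e^{-xw_k}\big]\le\mathbb E\,e^{-xw_k}\le C\,x^{-\alpha_k}. \tag{5}
$$

### 2.1 Formal Problem Definition

We observe $A$ from (1), with unknown $B\in\mathcal B$ and $\alpha\in\mathcal A$. The law of $A$ depends on $\rho$ and $B$ only through their product, so we treat $\rho$ as a known normalization. Communities are identifiable only up to relabeling, and the loss is

$$
\ell(\widehat B,B)=\min_\Pi\|\widehat B-\Pi^\top B\Pi\|_F,
$$

where $\Pi$ ranges over permutation matrices. We seek the smallest error that can be guaranteed with a prescribed probability. The rate in (2) is denoted by

$$
\varepsilon_*=\big(nJ_a(d)\big)^{-1/2},\qquad a=\max_k\alpha_k .
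$$

### 2.2 Summary of Our Method

**Error Upper Bound.** The edges from a node to a reference group give a noisy view of a point in a simplex, with noise of order $d^{-1/2}$. Few points lie near a vertex of this simplex, but about $nd^{-\alpha_k/2}$ lie within the noise level of the facet $\{w_k=0\}$. Heuristically, for $\alpha_k<2$, averaging over them should locate the facet to accuracy $d^{-1/2}(nd^{-\alpha_k/2})^{-1/2}$.

This accuracy is far below the noise level, so the bias caused by the noise must be removed almost exactly. We use a product over edges whose mean is the Laplace transform of the simplex, up to an explicit correction. Its second moment remains controlled for arguments up to order $\sqrt d$. Summing it over this range gives an equation for each facet, with slope of order $J_{\alpha_k}(d)$ and noise of order $\sqrt{J_{\alpha_k}(d)/n}$.

**Error Lower Bound.** Shrinking all memberships toward one vertex is equivalent to changing $B$, and it moves a single facet. The rows of $A$ are dependent, so their information cannot simply be added. We show that the network can be generated from counts, one per node, that are independent given an auxiliary random graph. Each count carries Fisher information $O(J_a(d))$ on average.

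## 3. Statistical Learning of the Connectivity Matrix

Take four disjoint groups of nodes $V_0,\dots,V_3$, each of size $m=\lfloor n/4\rfloor$, and put $N=\rho m$. Throughout this section $d\ge d_0$ for a sufficiently large constant $d_0$. In particular $N\asymp d$, and $m\ge N$ is large. The estimator has four stages.

(*Building Features*): The edges between $V_0$ and $V_1$ assign a bounded feature vector to each node of $V_1$.

(*Removing the Noise*): These features turn each node of $V_2\cup V_3$ into a noisy sample from a simplex, whose Laplace transform we can estimate.

(*Localization*): The nodes of $V_2$ locate the simplex and $\alpha$ to accuracy $n^{-1/2}$.

(*Recovering the Facets*): The nodes of $V_3$ refine each facet. The edges inside $V_1$ then convert the simplex into an estimate of $B$.

### 3.1 Building Features

Given vectors $y_j\in\mathbb R^K$ for $j\in V_1$, define the unobserved matrices

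$$
H=\frac1m\sum_{j\in V_1}y_jw_j^\top,\qquad G=HB .
$$

**Lemma 3 (Features).** There is a constant $C_0$ and a polynomial-time rule that computes $(y_j)_{j\in V_1}$ from the edges between $V_0$ and $V_1$, such that the following holds with probability at least $1-\delta$. The quantities $|y_j|$, $\|H^{\pm1}\|$ and $\|G^{\pm1}\|$ are at most $C_0$, and for every probability vector $w$,

$$
\frac1m\sum_{j\in V_1}\big(w_j^\top Bw-y_j^\top Gw\big)^2\le\frac CN. \tag{6}
$$

The proof is in Appendix A.1. From now on we condition on the memberships in $V_0\cup V_1$ and on the edges between these two groups, and we assume that the conclusions of Lemma 3 hold. The pairs $(w_i,(A_{ij})_{j\in V_1})$, $i\in V_2\cup V_3$, are then i.i.d. The simplex to be learned has the columns of $G$ as its vertices.

### 3.2 Removing the Noise

For $i\in V_2\cup V_3$, $u\in\mathbb C^K$ and $x\in\mathbb R^K$, set

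$$
\Phi_i(u)=\prod_{j\in V_1}\Big(1+\frac{A_{ij}\,u^\top y_j}{N}\Big),\qquad
Q(u,x)=\frac1{2m^2}\sum_{j\in V_1}(u^\top y_j)^2(x^\top y_j)^2 .
$$

Both functions can be computed from the data.

**Lemma 4 (Estimating the transform).** Fix a constant $C_1$. For $|u|\le C_1\sqrt N$ and every probability vector $w$,

$$
\mathbb E[\Phi_i(u)\mid w_i=w]=\exp\Big(u^\top Gw-Q(u,Gw)+O\Big(\frac{|u|^2}{m\sqrt N}\Big)\Big), \tag{7}
$$

$$
\mathbb E\big[|\Phi_i(u)|^2\mid w_i=w\big]\le\exp\Big(2\operatorname{Re}(u^\top Gw)+\frac{C|u|^2}N\Big). \tag{8}
$$

The proof is in Appendix A.1. At $|u|\asymp\sqrt N$ the correction $Q$ can be of order $\rho$, so it cannot be ignored in dense networks. After this correction the remainder is $O(m^{-1/2})$ at every sparsity level.

### 3.3 Localization

Let $M_r(G,\alpha)=\mathbb E(Gw)^{\otimes r}$ for $w\sim\mathrm{Dir}(\alpha)$, and let

$$
\widehat M_r=\frac1m\sum_{i\in V_2}\nabla^r\Phi_i(0),\qquad r=1,\dots,4 .
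$$

Let $\mathcal P$ be the set of pairs $(G',\alpha')$ with $\|G'^{\pm1}\|\le C_0$ and $\alpha'\in\mathcal A$. Choose $(\widetilde G,\widetilde\alpha)$ from a $1/m$-net of $\mathcal P$ to minimize $\max_{r\le4}|\widehat M_r-M_r(G',\alpha')|$.

The simplex lies in the hyperplane $\{x:h^\top x=1\}$, where $h=G^{-\top}\mathbf 1$. We estimate $h$ by $\widehat h=\widehat M_2^{-1}\widehat M_1$.

**Lemma 5 (Preliminary estimate).** With probability at least $1-\delta$, after a relabeling of the communities,

$$
\|\widetilde G-G\|+|\widetilde\alpha-\alpha|\le\frac C{\sqrt m},\qquad|\widehat h-h|\le\frac C{\sqrt{mN}} .
$$

The proof is in Appendix A.1. We now also condition on the edges between $V_1$ and $V_2$, assume these bounds, and adopt this labeling.

### 3.4 Recovering the Facets

Write $G=\widetilde G(I+\Delta)$. By Lemma 5, $\|\Delta\|_F\le R/\sqrt m$ for a constant $R$. The off-diagonal entries in row $k$ of $\Delta$ describe the displacement of facet $k$. We collect them in $v_k=(\Delta_{kl})_{l\ne k}$.

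Let $\theta_1^\top,\dots,\theta_K^\top$ be the rows of $\widetilde G^{-1}$, and let $T=\lfloor\sqrt N\rfloor$. For a fixed $k$, define the statistic

$$
Z_i=\Big(\sum_{t=1}^T\theta_l^\top\nabla\Phi_i(-t\theta_k)\Big)_{l\ne k},\qquad\overline Z=\frac1m\sum_{i\in V_3}Z_i .
$$

Its predicted mean under a displacement $v\in\mathbb R^{K-1}$ is $\mu(v)=\mathbb E_{w\sim\mathrm{Dir}(\widetilde\alpha)}f_v(w)$, where

$$
f_v(w)=w_{-k}\sum_{t=1}^Tg_{t,v}(w),\qquad
g_{t,v}(w)=\exp\Big(-t(w_k+v^\top w_{-k})-Q(t\theta_k,\widetilde Gw)\Big).
$$

Let $\widehat v_k$ minimize $|\mu(v)-\overline Z|$ over a $1/m$-net of the ball $|v|\le R/\sqrt m$.

**Lemma 6 (Recovery of one facet).** With probability at least $1-\delta$,

$$
|\widehat v_k-v_k|\le C\big(mJ_{\alpha_k}(N)\big)^{-1/2}.
$$

This remains true if $\mu$ is evaluated with error at most $m^{-1/2}$.

The proof is in Appendix B. The vectors $\widehat v_1,\dots,\widehat v_K$ give the off-diagonal entries of a matrix $\widehat\Delta$. With $\widehat b=\widetilde G^\top\widehat h$, define its diagonal by

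$$
1+\widehat\Delta_{ll}=\frac{1-\sum_{k\ne l}\widehat b_k\widehat\Delta_{kl}}{\widehat b_l}. \tag{9}
$$

Finally, set

$$
\widehat G=\widetilde G(I+\widehat\Delta),\qquad
\widehat S=\frac1{mN}\sum_{\substack{j,j'\in V_1\\ j\ne j'}}A_{jj'}\,y_jy_{j'}^\top,\qquad
\widehat B=\widehat G^\top\widehat S^{-1}\widehat G .
$$

If any inverse in the construction fails to exist, output the zero matrix.

**Theorem 7 (Upper bound).** There are constants $d_0$ and $C$ such that, for all $d_0\le d\le n$, $B\in\mathcal B$ and $\alpha\in\mathcal A$,

$$
\mathbb P\big(\ell(\widehat B,B)\le C\varepsilon_*\big)\ge1-\delta .
$$

The estimator uses only $A,\rho,K,\gamma,\delta$ and runs in randomized time $n^{O(K^2)}$.

The proof is in Appendix A.

## 4. Non-asymptotic Impossibility Results

We now show that Theorem 7 cannot be improved, even near a given interior matrix. In this section the constants depend only on $K$ and $\gamma$.

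**Theorem 8 (Local lower bound).** Let $1\le d\le n$, let $\alpha\in\mathcal A$, and let $B$ be interior. There is $B'\in\mathcal B$ with $\|B'-B\|_F\le C\varepsilon_*$ such that every estimator $\widehat B$, even one that knows $\alpha$, satisfies

$$
\max_{B^\circ\in\{B,B'\}}\mathbb P_{B^\circ,\alpha}\big(\ell(\widehat B,B^\circ)\ge c\,\varepsilon_*\big)\ge\frac38 .
$$

The proof is in Appendix C. Together with Theorem 7 for $\delta=1/4$, it gives the minimax rate.

**Corollary 9 (Minimax rate).** Uniformly over $d_0\le d\le n$ and $\alpha\in\mathcal A$,

$$
\inf\Big\{\varepsilon:\ \inf_{\widehat B}\sup_{B\in\mathcal B}\mathbb P_{B,\alpha}\big(\ell(\widehat B,B)>\varepsilon\big)\le\tfrac14\Big\}\asymp\big(nJ_a(d)\big)^{-1/2}.
$$

The condition on the degree cannot be dropped. This follows from the second moment argument that Mossel et al. (2015) used for ordinary blockmodels.

**Proposition 10 (Small degree).** There is $c>0$ such that, if $d\le c$ and all $\alpha_k$ are equal, every estimator has $\ell(\widehat B,B)\ge1/4$ with probability at least $3/8$ for some $B\in\mathcal B$.

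The proof is in Appendix C.

## 5. Conclusions

We have found the minimax rate for the connectivity matrix of the Dirichlet mixed membership blockmodel, from bounded degree to dense networks. The rate is governed by the membership mass near the least populated facet of the simplex. Pure nodes are not needed, and ignorance of the Dirichlet parameters costs only a constant factor.

Our constants depend on the number of communities and on the conditioning of $B$, and we have not determined the optimal form of this dependence. Nor have we located the exact degree at which consistent estimation becomes possible. The estimator uses the Dirichlet form of the membership law, so degree correction and nonparametric membership laws remain to be studied.

## Appendix A. Proofs for Statistical Learning of the Connectivity Matrix

**Proof of Theorem 7.** Apply Lemmas 3 and 5, and Lemma 6 for each $k$, with $\delta/(K+3)$ in place of $\delta$. By (3) and the monotonicity of $J_a$ in $a$,

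$$
\big(mJ_{\alpha_k}(N)\big)^{-1/2}\le C\varepsilon_*,\qquad \frac1m\le\frac1{\sqrt{mN}}\le C\varepsilon_* .
$$

So the off-diagonal entries of $\widehat\Delta-\Delta$ are $O(\varepsilon_*)$.

Let $b=\widetilde G^\top h$. Then $b^\top(I+\Delta)=h^\top G=\mathbf 1^\top$. This shows that $b=\mathbf 1+O(m^{-1/2})$, and that (9) holds exactly with $(b,\Delta)$ in place of $(\widehat b,\widehat\Delta)$. Since $|\widehat b-b|=O(\varepsilon_*)$ by Lemma 5, the diagonal entries of $\widehat\Delta-\Delta$ are also $O(\varepsilon_*)$. Hence $\|\widehat G-G\|\le C\varepsilon_*$.

The edges inside $V_1$ have not been used so far. They remain independent under our conditioning, and

$$
\mathbb E\widehat S=\frac1{m^2}\sum_{j\ne j'}y_jw_j^\top Bw_{j'}y_{j'}^\top=S+O(1/m),\qquad S=HBH^\top .
$$

Each entry of $\widehat S$ has variance $O(\rho m^2/(mN)^2)=O(1/(mN))$. By Chebyshev's inequality, $\|\widehat S-S\|\le C\varepsilon_*$ with probability at least $1-\delta/(K+3)$.

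Finally,

$$
G^\top S^{-1}G=BH^\top(HBH^\top)^{-1}HB=B .
$$

The norms $\|G\|$ and $\|S^{-1}\|$ are bounded, and $\varepsilon_*\le d_0^{-1/2}$ is small. Therefore $\|\widehat B-B\|_F\le C\varepsilon_*$ in the labeling of Lemma 5. The $K+3$ failure events have total probability at most $\delta$.

For the running time, the nets have size $m^{O(K^2)}$, and the required derivatives of $\Phi_i$ take polynomial time. By (14) below, $|f_v|\le C\sqrt m$. Hoeffding's inequality then shows that $O(m^2\log m)$ Dirichlet samples evaluate $\mu$ to accuracy $m^{-1/2}$ on the whole net. The failure probability of this step is absorbed by decreasing $\delta$. ∎

### A.1 Proof of Lemmas

**Proof of Lemma 3.** We use the following theorem of Le et al. (2017). Consider a graph on $\nu$ vertices with independent edges of probabilities $p_{ij}$, and let $d_*=\nu\max p_{ij}$. With probability at least $1-1/\nu$, the following holds for every set of at most $10\nu/d_*$ vertices. If the edges meeting this set are deleted and the remaining graph has maximum degree $d'$, then its adjacency matrix is within $C(\sqrt{d_*}+\sqrt{d'})$ of the expected original adjacency matrix in operator norm. Here $C$ is absolute.

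Let $W_0,W_1\in\mathbb R^{m\times K}$ have the memberships of $V_0,V_1$ as rows. By (4) and Chebyshev's inequality, $W_0^\top W_0/m$ and $W_1^\top W_1/m$ both dominate $\lambda I/2$, except with probability $O(1/m)$. Condition on such memberships. The $V_1\times V_0$ block of $A$ has mean $P=\rho W_1BW_0^\top$. This matrix has rank $K$, and its $K$th singular value is at least $\gamma\lambda N/2$.

In the bipartite graph between $V_1$ and $V_0$, delete all edges at vertices of degree above $2N$. Call the resulting block $A'$. By Chernoff's bound, each vertex has such a degree with probability at most $e^{-N/3}$. By Markov's inequality there are at most $10m/N$ such vertices, except with probability $Ne^{-N/3}/5$. The quoted theorem, with $\nu=2m$ and $d_*\le2N$, gives

$$
\|A'-P\|\le C\sqrt N .
$$

The failure probabilities sum to at most $\delta$ when $d_0$ is large.

Let $\widehat U$ contain the top $K$ left singular vectors of $A'$. By Wedin's perturbation theorem, the column space of $W_1$ has an orthonormal basis $U$ with $\|\widehat U-U\|_F\le C/\sqrt N$. Write $W_1=\sqrt m\,UL$. The singular values of $L$ lie in $[\sqrt{\lambda/2},1]$, so every row of $\sqrt m\,U=W_1L^{-1}$ has norm at most $\sqrt{2/\lambda}$.

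Define $y_j$ by projecting row $j$ of $\sqrt m\,\widehat U$ onto the ball of that radius, and let $Y$ have rows $y_j^\top$. Projection does not increase distances to points of the ball, so $\|Y/\sqrt m-U\|_F\le C/\sqrt N$. Hence

$$
H=(Y/\sqrt m)^\top UL=\big(I+O(N^{-1/2})\big)L .
$$

This bounds $\|H^{\pm1}\|$, and therefore $\|G^{\pm1}\|$. The vector of differences in (6) is

$$
W_1Bw-YHBw=\big(UU^\top-YY^\top/m\big)W_1Bw .
$$

Its norm is at most $C\sqrt{m/N}$, which proves (6). ∎

**Proof of Lemma 4.** Put $q_j=w_j^\top Bw\in[0,1]$ and $z_j=q_j\,u^\top y_j/m$. Then $\sum_jz_j=u^\top Gw$, and $|z_j|\le C|u|/m\le1/2$. By independence of the edges,

$$
\mathbb E[\Phi_i(u)\mid w_i=w]=\prod_j(1+z_j)=\exp\Big(u^\top Gw-\frac12\sum_jz_j^2+O\big(|u|^3/m^2\big)\Big).
$$

Since $|u|\le C_1\sqrt N$ and $N\le m$, the last term is $O(|u|^2/(m\sqrt N))$. By (6) and the Cauchy–Schwarz inequality,

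$$
\Big|\frac12\sum_jz_j^2-Q(u,Gw)\Big|\le\frac{C|u|^2}{m}\cdot\frac1m\sum_j\big|q_j-y_j^\top Gw\big|\le\frac{C|u|^2}{m\sqrt N}.
$$

This proves (7).

For (8), put $c_j=u^\top y_j/N$. Given $w_i=w$,

$$
\mathbb E|1+A_{ij}c_j|^2=1+\rho q_j\big(2\operatorname{Re}c_j+|c_j|^2\big)\le\exp\big(2\operatorname{Re}z_j+\rho|c_j|^2\big).
$$

Multiply over $j$ and use $\rho\sum_j|c_j|^2\le C|u|^2/N$. ∎

Lemma 5 requires that four moments determine $(G,\alpha)$ stably. When $\alpha_0$ is known, three moments suffice by the tensor decomposition of Anandkumar et al. (2014b), whose argument we follow in Step 2 below. Step 1 recovers $\alpha_0$ from the skewness and kurtosis of Mardia (1970).

**Lemma 11 (Stability of moments).** Let $(G,\alpha),(G',\alpha')\in\mathcal P$, and let $\eta=\max_{r\le4}|M_r(G,\alpha)-M_r(G',\alpha')|$. After a relabeling, $\|G-G'\|+|\alpha-\alpha'|\le C\eta$.

*Proof.* Since $\mathcal P$ is bounded, we may assume that $\eta$ is smaller than a suitable constant. Write $s=\alpha_0$, $\pi=\alpha/s$ and $q=K-1$. For $b\in\mathbb R^K$, let $p_r=\sum_k\pi_kb_k^r$. Representing $w$ by normalized independent Gamma variables gives, for small $z$,

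$$
\sum_{r\ge0}\frac{s(s+1)\cdots(s+r-1)}{r!}\,\mathbb E(b^\top w)^r z^r=\prod_k(1-zb_k)^{-\alpha_k}=\exp\Big(s\sum_{r\ge1}\frac{p_rz^r}r\Big). \tag{10}
$$

In particular, if $p_1=0$, then

$$
\mathbb E(b^\top w)^3=\frac{2p_3}{(s+1)(s+2)},\qquad
\mathbb E(b^\top w)^4=\frac{6p_4+3sp_2^2}{(s+1)(s+2)(s+3)}. \tag{11}
$$

*Step 1: the concentration $s$.* Let $x=Gw$ and $\bar x=G\bar w$ be independent copies. Set

$$
\kappa(x,\bar x)=x^\top M_2^{-1}\bar x-1,\qquad \beta_1=\mathbb E\,\kappa(x,\bar x)^3,\qquad \beta_2=\mathbb E\,\kappa(x,x)^2 .
$$

Both $\beta_1$ and $\beta_2$ are polynomials in $M_2^{-1},M_1,\dots,M_4$. By (4), $\|M_2^{-1}\|\le C$ on $\mathcal P$. So their values at the two parameter pairs differ by $O(\eta)$.

Let $\zeta_k=\operatorname{diag}(\pi)^{-1/2}(e_k-\pi)$ and $\xi=\sum_kw_k\zeta_k$. Then $\sum_k\pi_k\zeta_k=0$ and $\langle\zeta_k,\zeta_l\rangle=\mathbb 1\{k=l\}/\pi_k-1$. Also, $\sum_k\pi_k\zeta_k\zeta_k^\top$ is an orthogonal projection of rank $q$. From (4),

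$$
(\mathbb E\,ww^\top)^{-1}=(s+1)\operatorname{diag}(\pi)^{-1}-s\mathbf 1\mathbf 1^\top,
$$

so $\kappa(x,\bar x)=(s+1)\langle\xi,\bar\xi\rangle$. Expanding the inner products gives

$$
\Lambda:=\Big|\sum_k\pi_k\zeta_k^{\otimes3}\Big|^2=\sum_k\frac1{\pi_k}-3K+2,\qquad\sum_k\pi_k|\zeta_k|^4=\Lambda+q .
$$

Apply (11) with $b_k=\langle g,\zeta_k\rangle$. The first formula, valid for all $g$, identifies $\mathbb E\,\xi^{\otimes3}$. The second, averaged over a standard Gaussian $g$, identifies $3\,\mathbb E|\xi|^4$. We obtain

$$
\beta_1=\frac{4(s+1)\Lambda}{(s+2)^2},\qquad\beta_2=\frac{(s+1)\big(6\Lambda+6q+sq(q+2)\big)}{(s+2)(s+3)} .
$$

Eliminating $\Lambda$ yields

$$
\beta_2=\frac32\,\beta_1\frac{s+2}{s+3}+q\,\frac{s+1}{s+3}\Big(3+\frac{(q-1)s}{s+2}\Big). \tag{12}
$$

For fixed $\beta_1\ge0$, the right side has derivative at least $6/(s+3)^2$ in $s$. It is also $\frac32$-Lipschitz in $\beta_1$. Hence $|s-s'|\le C\eta$.

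*Step 2: the columns and weights.* Let $g_k$ be the columns of $G$, and let $P_r=\sum_k\pi_kg_k^{\otimes r}$. Take logarithms in (10) with $b=G^\top u$ and compare coefficients. This shows that $sP_2$ and $sP_3$ are polynomials in $s,M_1,M_2,M_3$. Thus $|P_r-P_r'|\le C\eta$ for $r=2,3$.

Since $P_2=G\operatorname{diag}(\pi)G^\top\succeq cI$, the vectors $u_k=\sqrt{\pi_k}\,P_2^{-1/2}g_k$ form an orthonormal basis. Applying $P_2^{-1/2}$ to each mode of $P_3$, and doing the same for the second pair, gives

$$
\Big|\sum_k\pi_k^{-1/2}u_k^{\otimes3}-\sum_l\pi_l'^{-1/2}u_l'^{\otimes3}\Big|\le C\eta. \tag{13}
$$

Fix $k$ and choose $l$ with $|\langle u_k,u_l'\rangle|\ge K^{-1/2}$. For $l'\ne l$, testing (13) against $u_k\otimes u_l'\otimes u_{l'}'$ gives $|\langle u_k,u_{l'}'\rangle|\le C\eta$. Hence $u_k=\pm u_l'+O(\eta)$.

Testing (13) against $u_k^{\otimes3}$ now gives $\pi_k^{-1/2}=\pm\pi_l'^{-1/2}+O(\eta)$. So the sign is positive and $|\pi_k-\pi_l'|\le C\eta$. For small $\eta$ the map $k\mapsto l$ is a permutation, because the $u_k$ are orthonormal. The claim follows from $g_k=\pi_k^{-1/2}P_2^{1/2}u_k$ and $\alpha=s\pi$. ∎

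**Proof of Lemma 5.** For $u$ in the unit polydisc, (7) gives

$$
\mathbb E[\Phi_i(u)\mid w_i]=e^{u^\top Gw_i}\big(1+O(1/m)\big).
$$

Together with (8), this shows that the conditional variance of $\Phi_i(u)$ is $O(1/N)$. By Cauchy's integral formula and Jensen's inequality, for $r\le4$, the tensor $\nabla^r\Phi_i(0)$ has conditional mean $(Gw_i)^{\otimes r}+O(1/m)$, and its entries have conditional variance $O(1/N)$.

Chebyshev's inequality therefore gives $\max_{r\le4}|\widehat M_r-M_r(G,\alpha)|\le C/\sqrt m$ with probability at least $1-\delta/2$. The moments are Lipschitz on $\mathcal P$. So the net point nearest to $(G,\alpha)$ has discrepancy $O(m^{-1/2})$, and hence so does the minimizer. Lemma 11 gives the first claim.

For the second claim, recall that $h^\top Gw_i=1$. The vector $\nabla^2\Phi_i(0)h-\nabla\Phi_i(0)$ thus has conditional mean $O(1/m)$ and second moment $O(1/N)$. Averaging over $V_2$ gives

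$$
|\widehat M_2h-\widehat M_1|\le C/\sqrt{mN}
$$

with probability at least $1-\delta/2$. On the first event $\|\widehat M_2^{-1}\|\le C$, and the bound on $\widehat h-h$ follows. ∎

## Appendix B. Recovering the Facets

**Proof of Lemma 6.** Write $J=J_{\alpha_k}(N)$ and

$$
F(w)=\sum_{t=1}^Te^{-tw_k/2}.
$$

For $t\le T\le\sqrt m$ and $|v|\le R/\sqrt m$, both $t\,v^\top w_{-k}$ and $Q(t\theta_k,\widetilde Gw)$ are bounded. Hence

$$
g_{t,v}(w)\asymp e^{-tw_k},\qquad|f_v(w)|\le CF(w). \tag{14}
$$

Let $\alpha'$ be any point on the segment from $\alpha$ to $\widetilde\alpha$. Since $|\alpha'-\alpha|\le C/\sqrt m$, we have $x^{-\alpha_k'}\asymp x^{-\alpha_k}$ for $1\le x\le\sqrt m$. By (5),

$$
\mathbb E_{\alpha'}F^2=\sum_{t,t'\le T}\mathbb E_{\alpha'}e^{-(t+t')w_k/2}\le C\sum_{t,t'\le T}\max(t,t')^{-\alpha_k}\le CJ. \tag{15}
$$

*Step 1: conditional moments of $Z_i$.* Fix $l\ne k$ and $t\le T$. Let $u=-t\theta_k+z\theta_l$, where $z\in\mathbb C$ and $|z|\le1$. Then $|u|\le Ct$, so Lemma 4 applies. Since $\widetilde G^{-1}G=I+\Delta$,

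$$
u^\top Gw=-t(w_k+v_k^\top w_{-k})+zw_l+O\Big(\frac{1+tw_k}{\sqrt m}\Big).
$$

From the definition of $Q$ and Lemma 5,

$$
\big|Q(u,Gw)-Q(t\theta_k,\widetilde Gw)\big|\le C\Big(\frac tm+\frac{t^2}{m^{3/2}}\Big)\le\frac C{\sqrt m}.
$$

The remainder in (7) is $O(\sqrt N/m)=O(m^{-1/2})$. All three error terms are bounded by a constant, so exponentiating them produces relative errors of the same order. Using (14) and $(1+x)e^{-x}\le2e^{-x/2}$ for $x\ge0$, we obtain

$$
\mathbb E[\Phi_i(u)\mid w_i=w]=e^{zw_l}g_{t,v_k}(w)+O\big(m^{-1/2}e^{-tw_k/2}\big).
$$

Moreover, (8) gives $\mathbb E[|\Phi_i(u)|^2\mid w_i=w]\le Ce^{-2tw_k}$.

By Cauchy's formula,

$$
\theta_l^\top\nabla\Phi_i(-t\theta_k)=\frac1{2\pi \mathrm i}\oint_{|z|=1}\Phi_i(-t\theta_k+z\theta_l)\,\frac{dz}{z^2}.
$$

Insert the last two estimates and sum over $t$, using Minkowski's inequality for the second moment. This gives

$$
\big|\mathbb E[Z_i\mid w_i=w]-f_{v_k}(w)\big|\le\frac{CF(w)}{\sqrt m},\qquad\mathbb E\big[|Z_i|^2\mid w_i=w\big]\le CF(w)^2. \tag{16}
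$$

*Step 2: the true displacement nearly solves the equation.* By (15), (16) and Chebyshev's inequality, with probability at least $1-\delta$,

$$
|\overline Z-\mathbb E_\alpha f_{v_k}|\le C\sqrt{J/m}.
$$

It remains to replace $\alpha$ by $\widetilde\alpha$. The score of the Dirichlet family at $\alpha'$ has coordinates $\log w_l-\mathbb E_{\alpha'}\log w_l$, whose variances are bounded on $\mathcal A$. Differentiate $\mathbb E_{\alpha'}f_{v_k}$ along the segment, holding the function $f_{v_k}$ fixed. The Cauchy–Schwarz inequality, (14) and (15) give

$$
|\mathbb E_\alpha f_{v_k}-\mathbb E_{\widetilde\alpha}f_{v_k}|\le C|\widetilde\alpha-\alpha|\sqrt J .
$$

Therefore

$$
|\overline Z-\mu(v_k)|\le C\sqrt{J/m}. \tag{17}
$$

*Step 3: the equation has slope of order $J$.* The Jacobian of $\mu$ is symmetric, and

$$
-\nabla\mu(v)=\sum_{t=1}^Tt\,\mathbb E_{\widetilde\alpha}\big[w_{-k}w_{-k}^\top\,g_{t,v}(w)\big].
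$$

Write $w_{-k}=(1-w_k)\omega$, where $\omega\sim\mathrm{Dir}(\widetilde\alpha_{-k})$ is independent of $w_k$. When $K=2$, simply $\omega=1$. By (4), $cI\preceq\mathbb E\,\omega\omega^\top\preceq I$. By (14) and (5), the term with index $t$ therefore lies between $ct^{1-\alpha_k}I$ and $Ct^{1-\alpha_k}I$.

Thus $cJI\preceq-\nabla\mu(v)\preceq CJI$ throughout the ball $|v|\le R/\sqrt m$. Integrating along segments, for $v,v'$ in this ball,

$$
cJ|v-v'|\le|\mu(v)-\mu(v')|\le CJ|v-v'|. \tag{18}
$$

*Step 4: conclusion.* By (17) and (18), the net point nearest to $v_k$ has objective value at most $C\sqrt{J/m}+CJ/m$. This is $O(\sqrt{J/m})$ because $J\le N\le m$. The same bound holds for the minimizer $\widehat v_k$. It is unaffected by an evaluation error of $m^{-1/2}$, because $J\ge1$. Applying (17) and (18) again,

$$
cJ|\widehat v_k-v_k|\le|\mu(\widehat v_k)-\mu(v_k)|\le C\sqrt{J/m}.
$$

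Dividing by $J$ proves the lemma. ∎

## Appendix C. Proofs for Non-asymptotic Impossibility Results

We first bound the information carried by one node.

**Lemma 12 (Information in one count).** Let $U\sim\mathrm{Beta}(a,b)$ with $a,b\in[\gamma,K/\gamma]$, and let $D\ge1$ be an integer. Given $U$, let $Y\sim\mathrm{Bin}(D,\tau(1-U))$. Fix $\tau_0\in(1/2,1)$. For $\tau\in[1/2,\tau_0]$, the Fisher information of $Y$ about $\tau$ satisfies $\mathcal I_D(\tau)\le CJ_a(D)$, where $C$ may also depend on $\tau_0$.

*Proof.* Fix a function $g:\{0,\dots,D\}\to\mathbb R$, and set

$$
\varphi(p)=\mathbb E\,g(\mathrm{Bin}(D,p)),\qquad\nu(p)=\big(\mathbb E\,g(\mathrm{Bin}(D,p))^2\big)^{1/2}.
$$

Then $|\varphi|\le\nu$. The Cauchy–Schwarz inequality with the binomial score gives $|\varphi'(p)|\le\sqrt{D/(p(1-p))}\,\nu(p)$. Write $\|g\|^2=\mathbb E\,g(Y)^2=\mathbb E\,\nu(\tau(1-U))^2$. We will bound

$$
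\frac{d}{d\tau}\mathbb E\,g(Y)=\mathbb E\big[(1-U)\varphi'(\tau(1-U))\big].
$$

Let $\sigma=1/(4\sqrt D)$. Let $\chi$ equal $0$ on $[0,\sigma]$, equal $1$ on $[2\sigma,1]$, and be linear in between. Split the expectation using the weights $1-\chi(U)$ and $\chi(U)$.

The first part is supported on $U\le2\sigma\le1/2$, where $\tau(1-U)\in[1/4,\tau_0]$. Its absolute value is at most

$$
C\sqrt D\;\mathbb P(U\le2\sigma)^{1/2}\,\|g\|\le C\sqrt{D^{1-a/2}}\,\|g\|\le C\sqrt{J_a(D)}\,\|g\|,
$$

by (3).

In the second part, write $\varphi'(\tau(1-u))=-\tau^{-1}\frac d{du}\varphi(\tau(1-u))$ and integrate by parts. The boundary terms vanish because $\chi(u)u^{a-1}(1-u)^b$ vanishes at both endpoints. The second part thus equals

$$
\frac1\tau\,\mathbb E\Big[\varphi(\tau(1-U))\Big\{(1-U)\chi'(U)+\chi(U)\Big(\frac{(a-1)(1-U)}U-b\Big)\Big\}\Big].
$$

The expression in braces is at most $CU^{-1}\mathbb 1\{U\ge\sigma\}$ in absolute value. Using (3) once more,

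$$
\mathbb E\big[U^{-2}\mathbb 1\{U\ge\sigma\}\big]\le4+C\int_\sigma^{1/2}u^{a-3}\,du=4+C\int_2^{4\sqrt D}t^{1-a}\,dt\le CJ_a(16D)\le CJ_a(D).
$$

By the Cauchy–Schwarz inequality, the second part is also at most $C\sqrt{J_a(D)}\,\|g\|$.

Now take $g$ to be the score of $Y$ at the given value of $\tau$. The derivative then equals $\mathcal I_D(\tau)$, and $\|g\|=\sqrt{\mathcal I_D(\tau)}$. The lemma follows. ∎

**Proof of Theorem 8.** Relabel the communities so that $\alpha_1=a$.

*Step 1: two hypotheses.* For $\tau>0$, let

$$
L_\tau=\tau I+(1-\tau)e_1\mathbf 1^\top .
$$

Then $L_\tau L_{\tau'}=L_{\tau\tau'}$ and $\det L_\tau=\tau^{K-1}$. For $\tau\le1$, the columns of $L_\tau$ are probability vectors.

Since $B$ is interior, there is $\tau_0\in[3/4,1)$, depending only on $K$ and $\gamma$, such that $B_*=L_{1/\tau_0}^\top BL_{1/\tau_0}$ has entries in $[0,1]$. For $\tau\le1$, the matrix $B_\tau=L_\tau^\top B_*L_\tau$ also has entries in $[0,1]$, and $B_{\tau_0}=B$.

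Let $\epsilon=c_1\varepsilon_*$ for a small constant $c_1\le1/4$, and set $B'=B_{\tau_0-\epsilon}$. Then $\|B'-B\|_F\le C\epsilon$, so $B'\in\mathcal B$ if $c_1$ is small. The determinant is invariant under relabeling and is Lipschitz on $[0,1]^{K\times K}$. Hence

$$
\ell(B',B)\ge c\,|\det B-\det B'|=c\,|\det B|\big(1-(1-\epsilon/\tau_0)^{2K-2}\big)\ge c'\epsilon. \tag{19}
$$

*Step 2: simulation from independent counts.* We generate the network with matrix $B_\tau$ from edge-specific labels, as in Airoldi et al. (2008), but we draw labels only on a sparse set of pairs.

1. Draw an Erdős–Rényi graph $\Gamma$ with edge probability $\rho$, independently of the memberships. Let $D_i$ be the degree of node $i$ in $\Gamma$.
2. For every node $i$ and each of its neighbors $j$ in $\Gamma$, draw a label $z_{ij}\in\{1,\dots,K\}$ from the distribution $L_\tau w_i$. The labels are independent given $\Gamma$ and the memberships.
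3. Keep each edge $\{i,j\}$ of $\Gamma$ independently with probability $(B_*)_{z_{ij}z_{ji}}$.

Given the memberships, the kept edges are independent with probabilities $\rho\,w_i^\top B_\tau w_j$. So the output follows (1).

Let $Y_i$ be the number of labels $z_{ij}$ at node $i$ that differ from $1$. Write $U_i=w_{i1}$ and $\omega_i=(w_i)_{-1}/(1-U_i)$, which are independent. A particular list of labels at node $i$, containing $n_l$ copies of each $l\ge2$, has probability

$$
\mathbb E\Big[\big(\tau(1-U_i)\big)^{y}\big(1-\tau(1-U_i)\big)^{D_i-y}\Big]\cdot\mathbb E\prod_{l\ge2}\omega_{il}^{n_l},\qquad y=\sum_{l\ge2}n_l .
$$

The second factor does not depend on $\tau$. The lists at different nodes are independent given $\Gamma$. Consequently the conditional law of the network given $(\Gamma,Y_1,\dots,Y_n)$ does not depend on $\tau$. Given $\Gamma$, the counts $Y_i$ are independent and follow the law in Lemma 12, with $D=D_i$ and $b=\alpha_0-a$.

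*Step 3: testing.* Write $\mathsf H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. Integrating $\partial_\tau\sqrt{p_\tau}$ shows that the two laws of $Y_i$ given $\Gamma$ satisfy

$$
\mathsf H^2\le\frac{\epsilon^2}4\sup_{\tau\in[1/2,\tau_0]}\mathcal I_{D_i}(\tau).
$$

Nodes with $D_i=0$ contribute nothing. Apply data processing, subadditivity of $\mathsf H^2$ for product laws, Lemma 12 and (3). Since $\mathbb ED_i\le d$,

$$
\mathsf H^2(\mathbb P_{B,\alpha},\mathbb P_{B',\alpha})\le C\epsilon^2\sum_{i=1}^n\mathbb E(1+D_i/d)\,J_a(d)\le C\epsilon^2nJ_a(d)=Cc_1^2 .
$$

For small $c_1$, the total variation distance is thus at most $\mathsf H\le1/4$. The loss $\ell$ satisfies the triangle inequality. By Le Cam's two-point argument, every estimator has loss at least $\ell(B',B)/2$ with probability at least $3/8$ under one of the two hypotheses. Together with (19), this proves the theorem. ∎

**Proof of Proposition 10.** Let

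$$
B_\pm=\tfrac12\mathbf 1\mathbf 1^\top\pm\tfrac14\big(I-\mathbf 1\mathbf 1^\top/K\big).
$$

Both matrices lie in $\mathcal B$, and $\ell(B_+,B_-)\ge1/2$. The vectors $\xi_i=w_i-\mathbf 1/K$ are centered, and $w_i^\top B_\pm w_j=\frac12\pm\frac14\langle\xi_i,\xi_j\rangle$.

Let $\mathbb P_0$ be the Erdős–Rényi law with edge probability $p_0=\rho/2$. Let $(\xi_i')$ be an independent copy of $(\xi_i)$, and put

$$
\eta_i=\xi_i\otimes\xi_i',\qquad\kappa=\frac{\rho^2}{16p_0(1-p_0)}\le\frac\rho4 .
$$

Then

$$
1+\chi^2(\mathbb P_{B_\pm,\alpha}\,\|\,\mathbb P_0)=\mathbb E\prod_{i<j}\big(1+\kappa\langle\eta_i,\eta_j\rangle\big)\le\mathbb E\exp\Big(\frac\kappa2\Big|\sum_i\eta_i\Big|^2\Big).
$$

The $\eta_i$ are independent, centered and of norm at most $1$. Let $g$ be standard Gaussian in $\mathbb R^{K^2}$. By Hoeffding's lemma, for $d<4$ the right side equals

$$
\mathbb E\exp\Big(\sqrt\kappa\sum_i\langle g,\eta_i\rangle\Big)\le\mathbb E\,e^{\kappa n|g|^2/2}\le(1-d/4)^{-K^2/2}.
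$$

If $d$ is at most a small constant, both laws are therefore within total variation distance $1/8$ of $\mathbb P_0$. Le Cam's two-point argument completes the proof. ∎
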